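# Tapered Principal Components Preserve the Highly Adaptive Lasso Rate, and Truncated Ones Do Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** The principal components of the Highly Adaptive Lasso design give an outcome-blind dimension reduction that is computable from an $n\times n$ matrix. Existing guarantees for the resulting closed-form estimators assume square-integrable derivatives, or conditions on coefficient norms and remainders. We analyze regression over the whole ball of $k$-th order sectional variation, in every dimension $d$, with dependent covariates that have a smooth density. Let $r=k+1$. Up to logarithms, the leading $n^{1/(2r+1)}$ components attain the minimax $L_1$ rate $n^{-r/(2r+1)}$ when they are smoothly tapered. Ridge regression attains the same rate. Least squares on the leading components does not when $d\ge2$: at every cutoff its exponent is at most $((2r-1)d+1)/(4rd+2)$. A closed-form thresholding step gives the optimal exponent in $L_2$ as well. After slight undersmoothing we obtain valid confidence intervals at almost every point, with length optimal up to logarithms.

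## 1. Introduction

The Highly Adaptive Lasso (HAL) [1, 22] has a rate exponent that does not depend on the dimension, but its design matrix has exponentially many columns. García Meixide, Wang, Schuler and van der Laan [9] proposed replacing these columns by their principal components (PCs). The computational gain is largest for estimators that use only the $n\times n$ Gram matrix, such as their ridge estimator PC-HAR.

Three questions about this proposal were left open.

1. Do such estimators keep the rate of HAL on the class for which HAL was designed? The rate theorems of [9] assume that the PC coefficients obey a norm bound.
2. How many components are needed? The inference theory of [9] uses a nonconstructive working model of size about $n^{1/(2k+3)}$.
3. Do they give valid confidence intervals? The normality theorem of [9] assumes that a remainder is negligible, and its variance depends on the nonconstructive model. A bootstrap is recommended without proof.

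We answer these questions for least squares regression. The answers depend on how the spectrum is cut off. Ridge shrinkage and smooth tapering work on the whole class, which for $k=0$ includes discontinuous functions. An abrupt cutoff makes the exponent depend on $d$. We do not analyze the lasso variants of [9] or cross-validated tuning, and we do not claim that our logarithmic factors are optimal.

### 1.1 Statistical estimation problem

We observe $n$ independent copies of $(X,Y)\sim P_0$ with $X\in\mathcal X=[0,1]^d$. The target is $\psi_0(x)=E(Y\mid X=x)$, and $\varepsilon=Y-\psi_0(X)$. We write $P$ for the law of $X$, $P_n$ for the empirical measure, and $\|\cdot\|_1,\|\cdot\|_2$ for the norms of $L_1(P),L_2(P)$. For any measure $\pi$, $\|\cdot\|_\pi$ is the norm of $L_2(\pi)$.

### 1.2 Smoothness classes and their spline representation

Fix $k\ge0$ and let $r=k+1$, the quantity called $k^*$ in [9]. Let $Z_1$ be the disjoint union of $[0,1]$ and $r$ labels $\langle0\rangle,\dots,\langle k\rangle$. Put
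$$\phi_u(x)=\frac{(x-u)^k}{k!}1(x\ge u),\qquad \phi_{\langle a\rangle}(x)=\frac{x^a}{a!}.$$
For $z\in Z=Z_1^d$ let $\phi_z(x)=\prod_j\phi_{z_j}(x_j)$. We define the sectional variation ball through its spline representation [22]:
$$D^{(k)}_M=\Big\{\int_Z\phi_z\,d\mu(z):\ |\mu|(Z)\le M\Big\}.$$
The signed measure $\mu$ may be singular.

### 1.3 Approximation by small working models

No $J$-dimensional linear space approximates all of $D^{(k)}_M$ at order $J^{-r}$ in $L_2$ or in supremum norm. Indeed, take $2J$ disjoint bumps in $x_1$, each of variation $M$. They are orthogonal, with $L_2$ norms of order $J^{1/2-r}$. Any $J$-dimensional space misses one of them by a fixed fraction of its norm. Thus the uniformly approximating working model in the normality argument of [9] is not available. For $k=0$, balancing this $L_2$ bias against the variance gives only $n^{-1/4}$.

We show that the bias of a smooth spectral filter is concentrated on a small set. For the target $\phi_u$ this set is essentially a hyperbolic neighborhood $\{\prod_j|x_j-u_j|\lesssim h\}$. Consequently the order $J^{-r}$ is available in $L_1$, and the leading PCs attain it.

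### 1.4 Historical context and literature review

For $k=0$, empirical risk minimization over the variation ball has $L_2$ rate $n^{-1/3}(\log n)^{2(d-1)/3}$ [2]. See [8] for refinements on lattices. With knots at the observations, this rate was proved for HAL under bounded sectional derivatives [14], and for Highly Adaptive Ridge under square-integrable ones [16]. Under continuous designs both conditions exclude jumps. Wang et al. [24] develop algorithms for truncated and smoothly filtered PC regression.

Equivalent kernels are known to be localized for univariate splines [17] and in isotropic settings [11]. Pointwise inference for kernel ridge regression [21] and tensor product smoothing splines [3] assumes that the target lies in the kernel's Hilbert space or is smoother. Here the target lies outside that space. Moreover, dependence among the covariates destroys the product form of the eigenfunctions, and the knots are the observations themselves.

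Several of our ideas have classical sources.

- Smooth and abrupt summation behave differently for multiple Fourier series [7, 13].
- Our localization proof adapts the vector field method for conormal distributions [10, §18.2].
- Our thresholding step combines level-dependent thresholds [4] with local bandwidth comparison [12].
- Coverage averaged over the evaluation point goes back to [23, 15].

## 2. Filtered PC estimators

### 2.1 The PC working model

Each observation $X_i$ supplies the $(r+1)^d$ indices $z$ in which every $z_j$ is either $X_{ij}$ or a label. As in [16], repeated columns are kept. Let $H$ be the resulting design matrix. Let $Q_n$ give mass $1/n$ to each of these indices, and let $Q=EQ_n$. Define
$$K_n(x,x')=\int\phi_z(x)\phi_z(x')\,dQ_n(z)=\frac1n\sum_{i=1}^n\prod_{j=1}^d\Big\{\sum_{a=0}^k\frac{(x_jx_j')^a}{a!^2}+\phi_{X_{ij}}(x_j)\phi_{X_{ij}}(x'_j)\Big\}.$$
The integral operator $K_n$ on $L_2(P_n)$ has matrix $HH^\top/n^2$. It can be formed and diagonalized in $O(n^3d)$ operations.

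Let $\hat\lambda_m$ be its positive eigenvalues and $\hat e_m$ the orthonormal eigenfunctions. We extend them to $\mathcal X$ by $\hat e_m(x)=\hat\lambda_m^{-1}P_n[K_n(x,\cdot)\hat e_m]$. These are the PC basis functions of [9], normalized.

### 2.2 Definitions of the estimators

For a filter $F$ and a bandwidth $0<h\le1$, set
$$G_n(x,X_i)=\sum_mF(\hat\lambda_m/h^{2r})\,\hat e_m(x)\hat e_m(X_i),\qquad \theta_h(x)=\frac1n\sum_iG_n(x,X_i)Y_i .$$
We write $\Pi_h\psi$ for the same smoother applied to the values $\psi(X_i)$. We consider three filters.

1. **Ridge:** $F(t)=t/(1+t)$. This is PC-HAR.
2. **Taper:** $F$ is a fixed $C^\infty$ function with values in $[0,1]$, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$.
3. **Truncation:** $F(t)=1(t>1)$. This is least squares on the leading PCs.

We call the first two *smooth*. The last two use the same working model, spanned by the $\hat J$ components with $\hat\lambda_m>h^{2r}$.

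**Assumption 1 (Design).** $X$ has a density $p\ge1/C_0$. For every $s\subseteq\{1,\dots,d\}$, the weak derivative $\partial_sp=(\prod_{j\in s}\partial_j)p$ is bounded by $C_0$.

**Assumption 2 (Target and noise).** $\psi_0\in D^{(k)}_M$, and $E(e^{t\varepsilon}\mid X)\le e^{\bar\sigma^2t^2/2}$ for all real $t$.

Constants $c,C$ depend only on $d,k,C_0,M,\bar\sigma$ and $F$. Throughout, $n$ is large in terms of these quantities. We use
$$\ell=\log(e/h),\qquad J=J(h)=\ell^{d-1}/h,$$
$$h_n=(n\log^{d-1}n)^{-\frac1{2r+1}},\qquad \rho_n=n^{-\frac r{2r+1}}(\log n)^{\frac{(d-1)(r+1)}{2r+1}} .$$
A nonrandom $h\le1$ is *admissible* if $h^{2r-1}\ge n^{-1+1/(2r+2)}$.

## 3. Convergence rates

**Theorem 1 (Smooth filters preserve the rate).** Let Assumptions 1 and 2 hold and let $F$ be smooth. For admissible $h$ with $J\le\sqrt n$,
$$E\hat J\le CJ,\qquad E\|\psi_0-\Pi_h\psi_0\|_1\le Ch^r\ell^{d-1}.$$
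Moreover,
$$E\|\theta_{h_n}-\psi_0\|_1\le C\rho_n .$$

The exponent of $\rho_n$ is minimax, because $D^{(k)}_M$ contains a ball of functions of $x_1$ with bounded $r$-th derivative [19]. For $k=0$, $\rho_n$ is the rate in [2]. The tapered estimator attains it with an expected $n^{1/(2r+1)}$ outcome-blind components, up to logarithms.

**Theorem 2 (Truncation loses the rate).** Let $d\ge2$, let $X$ be uniform, and let $\varepsilon$ be standard normal and independent of $X$. For truncation, and for every nonrandom $h\in(0,1]$,
$$\sup_{\psi_0\in D^{(k)}_1}E\|\theta_h-\psi_0\|_1\ \ge\ c\,n^{-\frac{(2r-1)d+1}{4rd+2}} .$$

This exponent is strictly smaller than $r/(2r+1)$. For $k=0$ it is $3/10$ when $d=2$, and it decreases to $1/4$ as $d$ grows. By Theorem 1 the working model itself is adequate, so the loss comes from projecting onto it.

The loss-based dissimilarity of [9] is the squared $L_2$ error. In that loss linear smoothers cannot attain the optimal exponent, even for $d=1$ [6]. One nonlinear step suffices, and it reuses the same eigendecomposition.

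Let $h_{(j)}=2^{-j}h_n$, and let $j^*$ be the last index for which $h_{(j)}$ is admissible. Write
$$\delta_j(x)=\theta_{h_{(j)}}(x)-\theta_{h_{(j-1)}}(x)=\sum_iw_{ij}(x)Y_i,\qquad t_j(x)=3\bar\sigma\Big(j\sum_iw_{ij}(x)^2\Big)^{1/2},$$
$$\theta^\sharp(x)=\theta_{h_n}(x)+\sum_{j=1}^{j^*}\operatorname{sign}(\delta_j(x))\,\big(|\delta_j(x)|-t_j(x)\big)_+ .$$

**Theorem 3 (Rate in loss-based dissimilarity).** Under Assumptions 1 and 2, for a smooth filter,
$$E\|\theta^\sharp-\psi_0\|_2^2\le C\rho_n^2 .$$

## 4. Pointwise asymptotic normality for the target function

Let $h=h_n/a_n$, where $a_n\to\infty$ and $a_n=n^{o(1)}$. With residuals $\hat\varepsilon_i=Y_i-\theta_h(X_i)$, define
$$s_n^2(x)=n^{-2}\sum_iG_n(x,X_i)^2\hat\varepsilon_i^2 .$$
Let $\mathcal K_n(x)$ be the Kolmogorov distance between the law of $(\theta_h(x)-\psi_0(x))/s_n(x)$ and $N(0,1)$.

**Theorem 4 (Normality and bootstrap).** Suppose that Assumptions 1 and 2 hold, $E(\varepsilon^2\mid X)\ge1/C_0$, and $F$ is smooth.

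(i) $\int\mathcal K_n\,dP\to0$, uniformly over all such $P_0$. At an independent point $x\sim P$, we have $s_n(x)\asymp a_n^{1/2}\rho_n$ with probability tending to one.

(ii) If $a_n\ge\log n$ and $h$ is a power of two, then for each fixed $P_0$ we have $\mathcal K_n(x)\to0$ for almost every $x$.

(iii) For ridge, let $\theta_h^*$ be the refit on a nonparametric bootstrap sample, with the PC basis and penalty held fixed. Consider the Kolmogorov distance between the conditional law of $(\theta_h^*(x)-\theta_h(x))/s_n(x)$ and $N(0,1)$. Its expectation tends to zero in the senses of (i) and (ii).

Thus $\theta_h(x)\pm1.96\,s_n(x)$ is an asymptotic 95% interval for $\psi_0(x)$ at almost every point. Part (iii) justifies, for undersmoothed PC-HAR, the bootstrap recommended in [9].

Two standard testing arguments show what cannot be improved. Both use a uniform design and Gaussian noise.

*Exceptional points are necessary.* A bump in $x_1$ of width $n^{-1/(2k+1)}$ and height $cn^{-k/(2k+1)}$ lies in $D^{(k)}_M$ and cannot be reliably distinguished from zero. Intervals valid uniformly over the class at a prescribed point must therefore have length of order at least $n^{-k/(2k+1)}$. For $k=0$ they cannot shrink.

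*The length is optimal up to logarithms.* Divide the $x_1$ axis into $m=\lceil n^{1/(2r+1)}\rceil$ cells. In each cell, include or omit by a fair coin a smooth bump equal to $cm^{-r}$ on three quarters of the cell. For small $c$ these functions lie in $D_M^{(k)}$, and changing one bump moves the data law by at most $1/4$ in total variation. An interval with average coverage $0.9$ then contains both candidate values with average probability at least $0.55$. Its average expected length is therefore at least $0.3\,cm^{-r}$.

## 5. Notation index

| Symbol | Description |
|---|---|
| $r$, $h$, $J$ | Smoothness $k+1$, bandwidth, effective dimension |
| $Z$, $Q$, $Q_n$ | Spline indices, population and empirical knot measures |
| $\nu$, $\nu_n$, $\Delta$ | $P\oplus Q$, $P_n\oplus Q_n$, $\nu_n-\nu$ |
| $\Gamma$, $\Gamma_n$ | Population and empirical resolvent kernels |
| $G$, $G_n$ | Population and empirical smoothing weights |
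| $B$, $B_n$ | Population and conditional approximation errors |

## Appendix A. Localization of the population resolvent

### A.1 One kernel for the weights and the bias

Let $\Omega=\mathcal X\sqcup Z$. Define the symmetric kernel $A(x,z)=A(z,x)=\phi_z(x)$, with $A=0$ on $\mathcal X^2$ and $Z^2$. Write $A$ and $A_n$ for its integral operators with respect to $\nu$ and $\nu_n$. The operator $A_n^2$ is block diagonal with $\mathcal X$ block $K_n$. Eigenfunctions with nonzero eigenvalue are defined at every point by the eigenvalue equation.

Let $w$ range over a fixed annulus about the origin, with the negative axis removed. Put $\zeta=ih^r\sqrt w$ and $\kappa=|\zeta|/\operatorname{Im}\zeta$. For real $\sigma$ we have $|\zeta-\sigma|\ge\max(|\zeta|,|\sigma|)/\kappa$.

Let $\Gamma(\cdot,\omega)$ be the unique bounded function satisfying
$$(\zeta-A)\Gamma(\cdot,\omega)=A(\cdot,\omega)\quad\text{everywhere on }\Omega. \tag{1}$$
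Explicitly,
$$\zeta\Gamma(\omega',\omega)=A(\omega',\omega)+\int A(\omega',\cdot)\,(\zeta-A)^{-1}A(\cdot,\omega)\,d\nu. \tag{2}$$
Hence $\Gamma$ is symmetric and $|\Gamma|\le C\kappa h^{-2r}$. The same statements hold for $\Gamma_n$, defined using $\nu_n$.

Eliminating the $Z$ component from the empirical version of (1) gives $(wh^{2r}+K_n)\Gamma_n(\cdot,x)=-K_n(\cdot,x)$ on $\mathcal X$. So $-\Gamma_n(x,X_i)$ are the weights of the filter $t/(t+w)$. The equation at $(z,x)$ reads
$$\zeta\Gamma_n(x,z)=\phi_z(x)+P_n[\Gamma_n(x,\cdot)\phi_z],$$
which is the approximation error of that filter at $\phi_z$.

Every smooth filter has a representation
$$F(t)=\int\frac t{t+w}\,d\varpi(w),\qquad\int d\varpi=1,\qquad\int\kappa^a\,d|\varpi|<\infty\ \text{ for all }a .\tag{3}$$
For ridge, $\varpi$ is the point mass at $1$. For a taper, extend $1-F$ to a function $f\in C_c^\infty(\mathbb R)$ equal to $1$ on $[-1,1]$. It has an almost analytic extension $\tilde f\in C_c^\infty(\mathbb C)$, equal to $1$ near $0$, with $|\bar\partial\tilde f(w)|\le C_a|\operatorname{Im}w|^a$ for all $a$ [5, Ch. 8]. Apply the Cauchy–Pompeiu formula to $F(t)=f(0)-f(t)$. This gives (3), where $\varpi$ has planar density $(\bar\partial\tilde f)(-w)/(\pi w)$. Letting $t\to\infty$ gives the total mass.

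Write $\psi_0=\int\phi_z\,d\mu$ and $\Gamma_n\mu=\int\Gamma_n(\cdot,z)\,d\mu(z)$. Then on $\mathcal X$,
$$G_n=-\int\Gamma_n\,d\varpi,\qquad B_n:=\psi_0-\Pi_h\psi_0=\int\zeta\,\Gamma_n\mu\,d\varpi. \tag{4}$$
Define $G$ and $B$ by the same integrals with $\Gamma$ in place of $\Gamma_n$.

### A.2 Sobolev norms and the spectral function

Give $Z_1$ Lebesgue measure on $[0,1]$ and counting measure on the labels. Let $dz$ be the product measure. The density $q$ of $Q$ is the marginal density of $X$ in the coordinates where $z$ is a knot. It satisfies the bounds of Assumption 1.

By Taylor's formula, $Sg=\int\phi_zg(z)\,dz$ is an isomorphism from $L_2(Z)$ onto $H^r_{\rm mix}=H^r[0,1]^{\otimes d}$. Its $L_2$ adjoint is $S^*f(z)=\int\phi_zf\,dx$. Both maps are injective. Thus $A$ has a real orthonormal eigenbasis $(e_m)$ with nonzero eigenvalues $\sigma_m$, which occur in pairs $\pm\sigma$.

We describe the range of $S^*$, first for $d=1$. If $\beta=S^*f$, then
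$$f=D\beta:=(-1)^r\beta^{(r)},\qquad \beta^{(a)}(1)=0,\qquad \beta(\langle a\rangle)=(-1)^{k-a}\beta^{(k-a)}(0)\quad(0\le a\le k).$$
For any $\beta\in L_2(Z_1)$, let $b\in\mathbb C^r$ be its values at the labels. Let $\pi_b$ be the polynomial of degree less than $2r$ with the boundary derivatives prescribed above. Write $\beta=\pi_b+\gamma$ on $[0,1]$. In the coordinates $(b,\gamma)$, the range of $S^*$ is $\mathbb C^r\oplus H_0^r$.

For $0\le i\le r$, give $\mathbb C^r\oplus H_0^i$ the squared norm $|b|^2+\sum_{l\in\mathbb Z}(1+|l|)^{2i}|\hat\gamma(l)|^2$. Let $\mathcal B^i$ be its $d$-th tensor power, with norm $|\cdot|_i$. Write $D$ also for the tensor power of $D$. Then $|\beta|_0\asymp\|\beta\|_Q$ and $|\beta|_r\asymp\|D\beta\|_2$. Set
$$[\beta]^2=|\beta|_0^2+h^{2r}|\beta|_r^2 .$$

Put $\langle l\rangle=\prod_j(1+|l_j|)$ for $l\in\mathbb Z^d$. Since $\#\{l:\langle l\rangle\le t\}\asymp t\log^{d-1}(et)$, we have $\sum_l(1+(h\langle l\rangle)^{2r})^{-1}\le CJ$. Cauchy–Schwarz in the Fourier coordinates, and comparison of the weights, give
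$$|\beta(z)|\le CJ^{1/2}[\beta],\qquad h^{r-1}|\beta|_{r-1}\le[\beta]. \tag{5}$$

**Lemma 1.** For all $\omega\in\Omega$ and $0<h\le1$,
$$\sum_m\min(1,\sigma_m^2/h^{2r})\,e_m(\omega)^2\le CJ .$$
For a smooth filter, $|G|\le CJ$ and $\|G(x,\cdot)\|_2^2\le CJ$. If $h$ is small, then also $\|G(x,\cdot)\|_2^2\ge cJ$ for all $x$.

*Proof.* Within a factor of two, the sum equals
$$\sup\{|Af(\omega)|^2:\ \|Af\|_\nu^2+h^{2r}\|f\|_\nu^2\le1\}.$$
For $\omega\in Z$, apply (5). For $\omega=x$, the supremum is comparable to
$$\sup\{|g(x)|^2:\|g\|_2^2+h^{2r}\|g\|^2_{H^r_{\rm mix}}\le1\}.$$
Extend $g$ to a torus by the tensor power of an extension operator that is bounded on both $L_2$ and $H^r$. The Fourier argument above gives the upper bound $CJ$. Testing with $g(y)=\sum_{\langle l\rangle\le1/h}e^{2\pi il\cdot(y-x)}$ shows that the sum is also at least $cJ$.

Combining the paired eigenvalues in (2) gives $G(x,x')=\sum_mF(\sigma_m^2/h^{2r})e_m(x)e_m(x')$. The upper bounds follow from $F(t)\le\min(1,t)$.

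For the lower bound, consider the sum at bandwidth $ah$. It is at least $cJ(h)/a$ when $h$ is small in terms of $a$. Its terms with $\sigma_m^2<2h^{2r}$ total at most $Ca^{-2r}J(h)$. Choosing a large constant $a$ gives $\sum_{\sigma_m^2\ge2h^{2r}}e_m(x)^2\ge cJ$. Finally, $F\ge2/3$ on $[2,\infty)$. ∎

### A.3 The localization estimate

**Lemma 2.** Uniformly in $z\in Z$,
$$\int|\Gamma(x,z)|\,dP(x)\le C\kappa^{d+1}\ell^{d-1}.$$

The proof deforms each coordinate axis while keeping the knot fixed. The equation for $\Gamma$ keeps its form under these deformations, so we can differentiate its solution along them.

*Proof.* **Step 1: variational equation.** Let $\beta_z$ be the restriction of $-\Gamma(\cdot,z)$ to $Z$. The two components of (1) say that $\beta_z\in\mathcal B^r$, that $D\beta_z=-p\,\Gamma(\cdot,z)/\zeta$ on $\mathcal X$, and that
$$\mathfrak a(\beta_z,\beta):=\int\beta_z\beta\,q\,dz+wh^{2r}\int\frac{D\beta_z\,D\beta}{p}\,dx=\beta(z)\qquad(\beta\in\mathcal B^r).$$
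This bilinear form satisfies $|\mathfrak a(\beta,\bar\beta)|\ge c[\beta]^2/\kappa$. By (5), $[\beta_z]\le C\kappa J^{1/2}$.

We may assume that $p$ is $C^\infty$. Indeed, reflection and mollification approximate $p$ uniformly and preserve Assumption 1. The forms then converge in norm, so their solutions converge in $\mathcal B^r$.

**Step 2: a flow in one coordinate.** For $u\in(0,1)$, put $\varrho(x)=x(1-x)$ and
$$v(x)=\varrho(x)\Big\{\frac{x-u}{x+u}+\frac{x-u}{2-x-u}\Big\}.$$
Uniformly in $u$,
$$|v^{(i)}|\le C_i\varrho^{1-i},\qquad |v(x)|\ge\tfrac13\operatorname{dist}(x,\{0,u,1\}). \tag{6}$$
For the first bound, the $i$-th derivatives of the two fractions are $O(x^{-i})$ and $O((1-x)^{-i})$. For the second, the fractions have the same sign, and we use $x+u\le3\max(x,|x-u|)$ and its reflection.

Let $\Theta_t$ be the flow of $v$, and set $U_t(b,\gamma)=(b,\gamma\circ\Theta_t)$. This group preserves the values of $\beta$ at $0,u,1$ and at the labels. Its generator is $V(b,\gamma)=(0,v\gamma')$.

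Let $\Theta_t$ fix the labels, and define
$$I_t\beta=(U_t\beta)\circ\Theta_{-t},\qquad D_t\beta=(DU_t\beta)\circ\Theta_{-t}.$$
On $[0,1]$ we have $I_t\beta=\gamma+\pi_b\circ\Theta_{-t}$. By the chain rule, $D_t$ acts on $\gamma$ as a differential operator of order $r$ with coefficients smooth in $(t,x)$. Hence $I_t:\mathcal B^0\to\mathcal B^0$ and $D_t:\mathcal B^r\to L_2$ are smooth in $t$ in operator norm. At $t=0$ their derivatives are
$$\dot I\beta=-v\pi_b',\qquad(-1)^r\dot D\beta=-v\pi_b^{(r+1)}+\sum_{i=1}^r\binom riv^{(i)}\gamma^{(r+1-i)}.$$
Hardy's inequality states that $\|g/\varrho^i\|_{L_2}\le C\|g^{(i)}\|_{L_2}$ for $g\in H_0^i$. Together with (6), it bounds both operators uniformly in $u$.

Leibniz's rule also gives
$$(-1)^rvD=R_1V+R_0, \tag{7}$$
where
$$R_1\beta=\gamma^{(r-1)},\qquad R_0\beta=v\pi_b^{(r)}-\sum_{i=1}^{r-1}\binom{r-1}iv^{(i)}\gamma^{(r-i)}.$$
By Hardy's inequality again, $R_0$ and $R_1$ are uniformly bounded from $\mathcal B^{r-1}$ to $L_2$.

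**Step 3: differentiating the equation.** In coordinate $j$, take $u=z_j$ if $z_j\in(0,1)$, and $u=1/2$ otherwise. Call the resulting field $v_j$. For $t\in\mathbb R^d$, take tensor products of the operators from Step 2. A change of variables gives
$$\mathfrak a_t(\beta,\beta'):=\mathfrak a(U_t\beta,U_t\beta')=\int I_t\beta\,I_t\beta'\,q_t\,dz+wh^{2r}\int D_t\beta\,D_t\beta'\,g_t\,dx.$$
Here $q_t$ and $g_t$ are the densities of the images of $q\,dz$ and $p^{-1}dx$ under $\Theta_t$.

Let $\partial^t_s$ denote differentiation once in each $t_j$, $j\in s$, at $t=0$. Then
$$\partial_s^tg_t=(-1)^{|s|}\partial_s\Big(p^{-1}\prod_{j\in s}v_j\Big),$$
which is bounded by Assumption 1 and (6). The same argument applies to $q_t$. Step 2 now yields
$$|\partial^t_s\mathfrak a_t(\beta,\beta')|\le C[\beta][\beta'].$$

Put $\beta^t=U_{-t}\beta_z$. Since $U_t$ preserves evaluation at $z$, we have $\mathfrak a_t(\beta^t,\beta)=\beta(z)$ for every $t$. The form is smooth in $t$ and invertible at $t=0$. Thus $t\mapsto\beta^t$ is smooth in $\mathcal B^r$ near $0$, and
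$$\mathfrak a(\partial^t_s\beta^t,\beta)=-\sum_{\emptyset\ne s'\subseteq s}(\partial^t_{s'}\mathfrak a_t)(\partial^t_{s\setminus s'}\beta^t,\beta)\qquad(s\ne\emptyset).$$
Let $V_s$ apply $V$ in each coordinate of $s$. Taking limits of mixed difference quotients in $\mathcal B^0$ identifies $\partial_s^t\beta^t$ with $(-1)^{|s|}V_s\beta_z$. Coercivity and induction on $|s|$ give
$$[V_s\beta_z]\le C\kappa^{|s|+1}J^{1/2}.$$

**Step 4: decay.** Let $W(x)=\prod_jv_j(x_j)$. Tensorizing (7) and using (5),
$$\|W\,D\beta_z\|_2\le C\sum_s|V_s\beta_z|_{r-1}\le C\kappa^{d+1}h^{1-r}J^{1/2}.$$
Since $|\Gamma(x,z)|\le Ch^r|D\beta_z(x)|$, this and Step 1 give
$$\|(1+|W|/h)\,\Gamma(\cdot,z)\|_2\le C\kappa^{d+1}J^{1/2}.$$
By (6), $P(|W|\le t)\le Ct\log^{d-1}(e/t)$ for $t\le1$. Summing over dyadic values of $t$ gives $\|(1+|W|/h)^{-1}\|_2^2\le Ch\ell^{d-1}$. Cauchy–Schwarz completes the proof. ∎

## Appendix B. From the population to the sample

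Let $h$ be admissible and put $L=h^{-r}(\log n)^d$. Admissibility implies
$$J\le CL,\qquad L\log n\le n^{1-c},\qquad L^2\log n\le CnJ. \tag{8}$$
Write $\|\cdot\|_*$ for the norm of $L_2(\nu+\nu_n)$, and define
$$Tf=\int\Gamma(\cdot,a)f(a)\,d\Delta(a),\qquad T_nf=\int\Gamma_n(\cdot,a)f(a)\,d\Delta(a).$$
Then
$$(\Gamma_n-\Gamma)(\cdot,\omega)=T\Gamma_n(\cdot,\omega)=T_n\Gamma(\cdot,\omega),\qquad (I-T)T_n=T. \tag{9}$$
The first equality follows by applying $\zeta-A$ to both sides and using uniqueness in (1). The second follows by symmetry. The last follows by integrating the first against $f\,d\Delta$.

**Lemma 3.**

(i) $|\Gamma|\le C\kappa L$ and $\|\Gamma(\omega,\cdot)\|_\nu^2\le C\kappa^2J$ for every $\omega$.

(ii) There is $c_1>0$ such that, if $\kappa\le n^{c_1}$, then $\|(I-T)^{-1}\|\le C\kappa$ on $L_2(\nu+\nu_n)$ outside an event of probability $Cn^{-28}$.

(iii) For every $\kappa$ and every nonrandom bounded $f$,
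$$E\|Tf\|_*^2+E\|T_nf\|_*^2\le C\kappa^C\big(Jn^{-1}\|f\|_\nu^2+n^{-20}\|f\|_\infty^2\big).$$
In particular, $E\|(\Gamma_n-\Gamma)(\cdot,\omega)\|_*^2\le C\kappa^CJ^2/n$.

*Proof.* (i) In $L_2(\nu)$ we have $\Gamma(\omega,\cdot)=\sum_m\sigma_m(\zeta-\sigma_m)^{-1}e_m(\omega)e_m$. Lemma 1 gives the bound on its norm. For $t\le1$ it also gives
$$\sum_{|\sigma_m|\ge t^r}|\sigma_m|e_m(\omega)^2\le C\log^d(e/t),\qquad\sum_{|\sigma_m|<t^r}\sigma_m^2e_m(\omega)^2\le Ct^{2r}J(t). \tag{10}$$
The first inequality follows by summing over dyadic ranges of $|\sigma_m|$. Integrating Lemma 1 in $\omega$ shows that the first sum has at most $CJ(t)$ terms.

Take $t=n^{-40}$. Let $\Gamma^{(1)}$ be the part of the expansion with $|\sigma_m|\ge t^r$, and let $\Gamma^{(2)}=\Gamma-\Gamma^{(1)}$. By (2), at every pair of points,
$$\zeta\Gamma^{(2)}=A-\sum_{|\sigma_m|\ge t^r}\sigma_me_m\otimes e_m+\sum_{|\sigma_m|<t^r}\frac{\sigma_m^2}{\zeta-\sigma_m}e_m\otimes e_m .$$
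Now (10) bounds both $\Gamma^{(1)}$ and $\Gamma^{(2)}$ by $C\kappa L$. It also gives $\|\Gamma^{(2)}(\omega,\cdot)\|_\nu^2\le C\kappa^2n^{-30}$.

(ii) Split $T=T^{(1)}+T^{(2)}$ accordingly. Each observation contributes a bounded number of atoms of mass $1/n$ to $\nu_n$. The entries of $\Gamma^{(2)}$ between atoms from the same observation form a block diagonal operator of norm at most $C\kappa L/n$. The remaining part has expected squared Hilbert–Schmidt norm at most $C\kappa^2n^{-30}$. By Markov's inequality, $\|T^{(2)}\|\le C\kappa L/n$ outside probability $Cn^{-28}$.

Let $\Phi(\omega)$ be the vector with entries $\min(1,|\sigma_m|/h^r)^{1/2}e_m(\omega)$, for $|\sigma_m|\ge t^r$. Its dimension is polynomial in $n$. It satisfies $|\Phi|^2\le CL$ and $\int\Phi\Phi^\top d\nu\preceq I$. Moreover $\Gamma^{(1)}(\omega,\omega')=\Phi(\omega)^\top\Sigma\,\Phi(\omega')$, where $\Sigma$ is diagonal and $\|\Sigma\|\le C\kappa$.

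We use the matrix Bernstein inequality [20]. For independent centered symmetric $N\times N$ matrices with $\|\Xi_i\|\le a$ and $\|\sum E\Xi_i^2\|\le b$, it states that
$$\Pr\Big(\Big\|\sum\Xi_i\Big\|\ge s\Big)\le2N\exp\Big(-\frac{s^2}{2b+2as/3}\Big).$$
Let $\Xi_i$ be the centered sum of $\Phi\Phi^\top$ over the atoms of observation $i$. We may take $a=CL$ and $b=CnL$. Outside probability $n^{-28}$,
$$\Big\|\int\Phi\Phi^\top d\Delta\Big\|\le C(L\log n/n)^{1/2}.$$
On this event $\|T^{(1)}\|\le C\kappa$. Since
$$(T^{(1)})^2f=\Phi^\top\Sigma\Big(\int\Phi\Phi^\top d\Delta\Big)\Sigma\int\Phi f\,d\Delta,$$
we obtain $\|T^2\|\le C\kappa^2(L\log n/n)^{1/2}$. By (8), this is at most $1/2$ if $c_1$ is small. Now use $(I-T)^{-1}=(I+T)(I-T^2)^{-1}$.

(iii) For fixed $\omega$, $Tf(\omega)$ is a centered sample mean. Hence
$$E|Tf(\omega)|^2\le\frac Cn\int|\Gamma(\omega,a)f(a)|^2\,d\nu(a).$$
Integrating in $\omega$ gives $C\kappa^2Jn^{-1}\|f\|_\nu^2$. If $\omega$ is an atom from observation $i$, condition on $X_i$ and apply the same bound to the other summands. The $i$-th summand contributes at most $C\kappa^2L^2n^{-2}\|f\|_\nu^2$, which is no larger by (8). This proves the bound for $T$.

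On the event in (ii), (9) gives $\|T_nf\|_*\le C\kappa\|Tf\|_*$. In general, (2) gives $\|T_nf\|_*\le C\kappa n^2\|f\|_*$. This handles the exceptional event. It also handles $\kappa>n^{c_1}$, since powers of $n$ are then bounded by powers of $\kappa$. The last assertion follows from (9) and (i). ∎

By (3), (4), Lemmas 1–3 and Minkowski's inequality, every smooth filter satisfies
$$\|B\|_1\le Ch^r\ell^{d-1},\qquad\|B\|_2^2\le Ch^{2r}J,\qquad\|B\|_\infty\le C(\log n)^d, \tag{11}$$
$$E\|B_n-B\|_{P+P_n}^2\le\frac{Ch^{2r}J^2}n,\qquad E\|(G_n-G)(x,\cdot)\|^2_{P_n}\le\frac{CJ^2}n,\qquad E\|G_n(x,\cdot)\|_{P_n}^2\le CJ. \tag{12}$$

## Appendix C. Proof of Theorem 1

By (11) and (12), $E\|B_n\|_1\le Ch^r(\ell^{d-1}+J/\sqrt n)$. This is the approximation bound. The noise term $P_n[G_n(x,\cdot)\varepsilon]$ has second moment at most $CJ/n$. At $h=h_n$, both $h^r\ell^{d-1}$ and $(J/n)^{1/2}$ are of order $\rho_n$, which proves the rate.

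To count components, let $A'=A-\sum_{|\sigma_m|\ge h^r}\sigma_me_m\otimes e_m$. The subtracted kernel has rank at most $CJ$. By (10), $|A'|\le C(\log n)^d$ and $\|A'(\omega,\cdot)\|_\nu^2\le Ch^{2r}J$. Separating pairs of atoms from the same observation and using (8),
$$E\iint|A'|^2d\nu_n\,d\nu_n\le Ch^{2r}(J+L^2/n)\le Ch^{2r}J .$$
The nonzero eigenvalues of $A_n$ are $\pm\hat\lambda_m^{1/2}$. The Eckart–Young theorem therefore gives
$$E\sum_m\min(1,\hat\lambda_m/h^{2r})\le CJ. \tag{13}$$
The sum is at least $\hat J$. ∎

## Appendix D. Proof of Theorem 2

Here $p=q=1$. Let $\mathcal R$ be the supremum risk and put $h_*=n^{-d/(2rd+1)}$. Constant multiples of $h_*$ are admissible. The claimed rate equals both $(nh_*)^{-1/2}$ and $h_*^{\,r-(d-1)/(2d)}$.

**Step 1: many components.** Suppose $h\le h_*$, and take $\psi_0=0$. Given the design, $\theta_h(x)$ is centered normal with variance $n^{-1}\sum_{\hat\lambda_m>h^{2r}}\hat e_m(x)^2$. This is at least $n^{-1}\|G_n(x,\cdot)\|_{P_n}^2$, where $G_n$ belongs to a taper at bandwidth $h_*$.

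By Lemma 1, $\|G(x,\cdot)\|_{P_n}^2$ has mean of order $J(h_*)$ and variance at most $CJ(h_*)^3/n$. Together with (12), this gives $E\|G_n(x,\cdot)\|_{P_n}\ge cJ(h_*)^{1/2}$. Hence $\mathcal R\ge c(nh_*)^{-1/2}$.

From now on $h>h_*$, and $\Pi=\Pi_h$. Jensen's inequality gives $E\|(I-\Pi)\phi_u\|_1\le\mathcal R$ for $u\in[0,1]^d$. Write $\partial^{\mathbf r}=\prod_j\partial_j^r$. Every $\psi\in C_c^\infty((0,1)^d)$ equals $\int\phi_u\,\partial^{\mathbf r}\psi(u)\,du$. Therefore
$$E\|(I-\Pi)\psi\|_1\le\mathcal R\,\|\partial^{\mathbf r}\psi\|_1. \tag{14}$$

**Step 2: the action of $\Pi$ on a wave.** Fix a real product function $\chi\in C_c^\infty((0,1)^d)$ with $\|\chi\|_2=1$. Let $2^d\le R\le h_*^{-1/d}$ and $\xi\in[2^{-d}R,2R]^d$. Set $f_\xi=\chi e^{i\xi\cdot x}$ and $\sigma=\prod_j\xi_j^{-r}$. We claim that if $|\sigma-h^r|\ge\tau\sigma$ for some $0<\tau\le1$, then
$$E\big|\langle(I-\Pi)f_\xi,f_\xi\rangle_P-1(\sigma<h^r)\big|\le\frac C{\tau R}. \tag{15}$$

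Define $U$ to be $f_\xi$ on $\mathcal X$, $\sigma\partial^{\mathbf r}f_\xi$ on the cube $[0,1]^d\subset Z$, and zero elsewhere. Then $|U|\le C$, and $AU=\sigma U$ on $\mathcal X$. In one coordinate, integration by parts gives
$$\int\phi_u\chi e^{i\xi x}dx=i^r\xi^{-r}\chi(u)e^{i\xi u}+O(\xi^{-r-1}).$$
At a label the integral is $O(\xi^{-r-1})$. Taking products shows that $|AU-\sigma U|\le C\sigma/R$ on all of $\Omega$.

Let $y=T_nU$, computed with $\zeta=i\sigma$. Since $d\ge2$, Lemma 3(iii) gives
$$E\|y\|_{\nu_n}^2\le\frac{CJ(h_*)}n\le Ch_*^{2r-1+1/d}\log^{d-1}n\le Ch_*^{2/d}\le\frac C{R^2}. \tag{16}$$
By (1), $(\zeta-A_n)y=A_nU-AU$. Hence
$$(A_n-\sigma)(U+y)=AU-\sigma U+(\zeta-\sigma)y .$$
The right side has expected $L_2(\nu_n)$ norm at most $C\sigma/R$.

The projection $1(A_n^2>h^{2r})$ is block diagonal with $\mathcal X$ block $\Pi$. Every eigenvalue on the other side of the cutoff from $\sigma$ is at distance at least $\tau\sigma$ from $\sigma$. The spectral theorem and (16) yield
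$$E\|\Pi f_\xi-1(\sigma>h^r)f_\xi\|_{P_n}\le C/(\tau R).$$

It remains to replace $P_n$ by $P$. For an eigenpair $(\hat\sigma,\hat e)$ of $A_n$ with $\hat\sigma\ne0$, equation (1) gives
$$\nu_n(\hat e\,T_nf)=\hat\sigma(\zeta-\hat\sigma)^{-1}\Delta(\hat ef).$$
Take $\zeta=ih^r$, expand $\Pi f_\xi$ in the eigenfunctions with $|\hat\sigma|>h^r$, and apply Cauchy–Schwarz. This gives
$$|(P_n-P)(\bar f_\xi\,\Pi f_\xi)|\le C\|T_n\bar f_\xi\|_{\nu_n},$$
where $\bar f_\xi$ is extended by zero to $Z$. As in (16), the expectation is at most $C/R$. Finally, $E|P_n\chi^2-1|\le C/R$. This proves (15).

**Step 3: testing across the curved cutoff.** Choose a nonzero $\alpha\ge0$ in $C_c^\infty((1,2)^{d-1})$. Choose a real $g\in C_c^\infty(\{1<|s|<2\})$ with $\int_0^\infty g=1$ and with all moments of order less than $d$ equal to zero. The moments can be cancelled on the negative half of the support.

Let $\Lambda\ge1$ be a large constant and put $R=h^{-1/d}$. Suppose first that $R\ge2^{d+1}\Lambda$. For $\xi=(\xi_1,\xi')$ define
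$$a(\xi')=\frac{R^d}{\xi_2\cdots\xi_d},\qquad t(\xi)=\alpha(\xi'/R)\,g\Big(\frac{\xi_1-a(\xi')}\Lambda\Big).$$
We have $h^r/\sigma=(\xi_1/a(\xi'))^r$. So on the support of $t$, (15) applies with $\tau=\Lambda/R$, and $\sigma<h^r$ exactly when $\xi_1>a(\xi')$. For $\Lambda$ large enough,
$$\operatorname{Re}E\int t(\xi)\langle(I-\Pi)f_\xi,f_\xi\rangle_P\,d\xi\ \ge\ \Lambda R^{d-1}\Big(\int\alpha\Big)\Big(1-\frac C\Lambda\Big)\ \ge\ cR^{d-1}. \tag{17}$$

Let $\check t(y)=\int t(\xi)e^{i\xi\cdot y}d\xi$, and define $\check g$ likewise. Then
$$\check t(y)=\Lambda\check g(\Lambda y_1)R^{d-1}\int\alpha(s)\exp\Big\{iR\Big(\frac{y_1}{\prod_js_j}+s\cdot y'\Big)\Big\}ds .$$
A smooth compactly supported density on a hypersurface with nonvanishing Gaussian curvature has Fourier transform $O(|y|^{-(d-1)/2})$ [18, Ch. VIII, §3]. The function $1/\prod_js_j$ has positive definite Hessian. The last integral is therefore $O((R|y|)^{-(d-1)/2})$. The vanishing moments give $|\check g(s)|\le C|s|^{(d-1)/2}$. Thus $\|\check t\|_\infty\le CR^{(d-1)/2}$.

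Take a Schwartz function $\eta$ whose Fourier transform equals $1$ on $[-2,2]^d$. Put $\psi_y(x)=\chi(x)R^d\eta(R(x-y))$. On the support of $t$ we have $f_\xi=\int\psi_ye^{i\xi\cdot y}dy$. Also $\int\|\partial^{\mathbf r}\psi_y\|_1dy\le CR^{rd}$. The integral in (17) equals
$$\iint\big((I-\Pi)\psi_y\big)(x)\,\chi(x)\,\check t(y-x)\,dx\,dy .$$
By (14), its expected modulus is at most $C\mathcal RR^{rd+(d-1)/2}$. Comparing with (17),
$$\mathcal R\ge cR^{(d-1)/2-rd}=ch^{r-(d-1)/(2d)}\ge ch_*^{\,r-(d-1)/(2d)}.$$

In the remaining case, $h$ is bounded below by a positive constant. Apply (15) with $\tau=1$ and $\xi=(R,\dots,R)$, for a sufficiently large constant $R$. Then (14) gives $\mathcal R\ge c$. ∎

## Appendix E. Proof of Theorem 3

Let $B^{(j)}$ and $B_n^{(j)}$ be the errors at bandwidth $h_{(j)}$, and put $d_j=B^{(j-1)}-B^{(j)}$. Write $\delta_j=d_j+u_j+\xi_j$, where $\xi_j=\sum_iw_{ij}\varepsilon_i$. The term $u_j$ is a difference of two terms of the form $B_n-B$.

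Soft thresholding at level $t$ is 1-Lipschitz. If $|\xi|\le t$, it maps $d_j+\xi$ to a point between $0$ and $d_j$ that is within $2t$ of $d_j$. Hence the $j$-th thresholded increment differs from $d_j$ by at most
$$|u_j|+\min(|d_j|,2t_j)+(|\xi_j|-t_j)_+ .$$

By (12), $Et_j(x)^2\le Cj2^j\rho_n^2$ uniformly in $x$. By (11), $\|d_j\|_1\le C2^{-jr}\rho_n$. Since $d_j$ is nonrandom,
$$E\|\min(|d_j|,2t_j)\|_2^2\le2\int|d_j|\,Et_j\,dP\le Cj^{1/2}2^{-j(r-1/2)}\rho_n^2 .$$
The conditional sub-Gaussian bound gives
$$E\|(|\xi_j|-t_j)_+\|_2^2\le Ce^{-9j/2}2^j\rho_n^2.$$
The square roots of both bounds sum over $j$ to at most $C\rho_n$. By (12), $(E\|u_j\|_2^2)^{1/2}\le Cn^{-1/2}\log^{d-1}n$. Since $j^*\le C\log n$, these terms total $o(\rho_n)$.

Again by (12), $\theta_{h_n}$ is within $C\rho_n$ of $\psi_0-B^{(0)}$ in root mean square. Finally,
$$\psi_0-B^{(0)}+\sum_jd_j=\psi_0-B^{(j^*)},$$
and (11) gives $\|B^{(j^*)}\|_2^2\le Cn^{-(2r+1)/(2r+2)}\log^{d-1}n\le C\rho_n^2$. Minkowski's inequality completes the proof. ∎

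## Appendix F. Proof of pointwise asymptotic normality

Here $h$ is admissible and $J=n^{1/(2r+1)+o(1)}$. In particular $J^2/n\to0$, and $J$ dominates every power of $\log n$.

**Step 1: the conditional bias at a point.** Let $f=\Gamma(\cdot,x)$, $g=\Gamma\mu$ and $g_n=\Gamma_n\mu$. By (9), $g_n=g+Tg_n$. Iterating this identity and using the symmetry of $\Gamma$,
$$g_n(x)-g(x)=\Delta(fg)+\Delta(f\,Tg)+\Delta\big(Tf\,(g_n-g)\big).$$
The first term has expected modulus at most $Cn^{-1/2}\|fg\|_\nu$. By Lemma 3 and Cauchy–Schwarz, the third has expected modulus at most $C\kappa^CJ^2/n$.

For the second term, any kernel $\mathsf k$ satisfies
$$E|(P_n-P)^{\otimes2}\mathsf k|\le Cn^{-1}\big(\|\mathsf k\|_{P\otimes P}+E|\mathsf k(X,X)|\big).$$
To see this, center $\mathsf k$ in both variables and separate the diagonal from the degenerate U-statistic. In our case $\mathsf k$ is the sum of $f(a)\Gamma(a,b)g(b)$ over the atoms of two observations. Lemma 3(i) gives the bound $C\kappa^3LJ/n$.

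Multiplying by $|\zeta|$ and integrating against $|\varpi|$ yields
$$E|B_n(x)-B(x)|\le Cn^{-1/2}\mathcal U(x)+\frac{CJ\log^dn}n,\qquad\mathcal U(x)=\int|\zeta|\,\|\Gamma(\cdot,x)\,\Gamma\mu\|_\nu\,d|\varpi| .$$
Define the nonrandom function
$$\mathcal E_n(x)=(n/J)^{1/2}|B(x)|+J^{-1/2}\big\{\mathcal U(x)+\|G(x,\cdot)B\|_2\big\}.$$
By (11), the integral of its first term is at most $Ca_n^{-r-1/2}$. By Fubini's theorem and Lemmas 1 and 3(i), the integral of the second is at most $Ch^rJ^{1/2}\le Ch^{1/3}$. So $\int\mathcal E_n\,dP\to0$ uniformly in $P_0$.

In the setting of (ii), $\mathcal E_n\to0$ almost everywhere. Indeed, the second term depends on $n$ only through $h=2^{-j}$, and its integrals are summable over $j$. The integrals of $j^{-3/2}|B|/(h^r\ell^{d-1})$ are summable too. The first term is therefore $o(j^{3/2}a_n^{-r-1/2})=o(1)$ almost everywhere.

It now suffices to prove the conclusions along every sequence of laws and points for which $\mathcal E_n(x)\to0$. Part (ii) follows directly. The uniform statements follow by Markov's inequality and a subsequence argument.

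**Step 2: normality.** Let $v_n^2=n^{-1}E[G(x,X)^2\varepsilon^2]$. By Lemma 1, $v_n^2\asymp J/n\asymp a_n\rho_n^2$. We have
$$\theta_h(x)-\psi_0(x)=P_n[G(x,\cdot)\varepsilon]+P_n[(G_n-G)(x,\cdot)\varepsilon]-B_n(x).$$
The last two terms are $o_P(v_n)$, by (12) and Step 1. Since $E[G(x,X)^4\varepsilon^4]\le CJ^3=o(nJ^2)$, Lyapunov's theorem applies to the first term. The same moment bound gives
$$P_n[G(x,\cdot)^2\varepsilon^2]=nv_n^2(1+o_P(1)),\qquad\max_i|G(x,X_i)\varepsilon_i|=o_P(nv_n).$$

**Step 3: the standard error.** On the sample, write $\hat\varepsilon=\varepsilon+B+u$, where $u=B_n-B-\Pi_h\varepsilon$. By (12) and (13), $E\|u\|_{P_n}^2\le CJ/n$. Together with (11), this gives $\max_i\hat\varepsilon_i^2=O_P(J)$ and $P_n\hat\varepsilon^2=O_P(1)$.

Suppressing the argument $x$,
$$G_n\hat\varepsilon-G\varepsilon=(G_n-G)\hat\varepsilon+Gu+GB .$$
The first two terms have squared $P_n$ norm $O_P(J^3/n)=o_P(J)$. The third has expected squared norm at most $J\mathcal E_n(x)^2$. Hence $\|G_n\hat\varepsilon-G\varepsilon\|_{P_n}^2=o_P(J)$. With Step 2, this implies
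$$s_n(x)/v_n\to1\ \text{in probability},\qquad\max_i|G_n(x,X_i)\hat\varepsilon_i|=o_P(nv_n),\qquad P_n[G_n\hat\varepsilon]=o_P(J^{1/2}). \tag{18}$$
This proves (i) and (ii).

**Step 4: the bootstrap.** Let $P_n^*$ be the bootstrap measure. The refit minimizes
$$P_n^*\Big(Y-\sum_mc_m\hat e_m\Big)^2+h^{2r}\sum_mc_m^2/\hat\lambda_m.$$
Let $\hat\Phi$ have entries $(\hat\lambda_m/(\hat\lambda_m+h^{2r}))^{1/2}\hat e_m$. Put $\Xi=(P_n^*-P_n)\hat\Phi\hat\Phi^\top$ and $\xi=(P_n^*-P_n)[\hat\Phi\hat\varepsilon]$. Subtracting the two systems of normal equations gives
$$\theta_h^*(x)-\theta_h(x)=(P_n^*-P_n)[G_n(x,\cdot)\hat\varepsilon]-(\Xi\hat\Phi(x))^\top(I+\Xi)^{-1}\xi .$$
By (18), the first term has conditional variance $s_n^2(x)(1+o_P(1))$ and satisfies Lindeberg's condition in probability.

For the second term we bound $m_n=\max_i|\hat\Phi(X_i)|^2=\max_i|\Gamma_n(X_i,X_i)|$, where $w=1$. On the event of Lemma 3(ii), (9) and Lemma 1 give
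$$|\Gamma_n(X_i,X_i)|\le CJ+C\|\Gamma(\cdot,X_i)\|_*^2.$$
Apply the scalar Bernstein inequality conditionally on $X_i$, and take a union bound over $i$. With probability tending to one, all these squared norms are at most $C(J+L^2\log n/n)$. By (8), $m_n=O_P(J)$.

The conditional second moments satisfy
$$E^*\|\Xi\|_{\rm HS}^2\le\frac{m_n^2}n,\qquad E^*|\Xi\hat\Phi(x)|^2\le\frac{m_n}n\|G_n(x,\cdot)\|_{P_n}^2,\qquad E^*|\xi|^2\le\frac{m_n}nP_n\hat\varepsilon^2 .$$
Thus $\|\Xi\|=o_P(1)$, and the second term is $O_P(J^{3/2}/n)=o_P(v_n)$. This proves (iii). ∎
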